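# Neighbor Joining on Effective Resistances Recovers Latent Trees at the Minimax Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Neighbor joining is the standard distance-based method for recovering a latent tree, yet on some trees it needs exponentially many samples. We prove that one matrix inversion removes this defect. Raise the estimated similarities between observed nodes to a power, treat them as conductances, and apply unmodified neighbor joining to the effective resistances. Under the general Markov model, on a tree with $m$ terminal nodes and chord depth $\Delta$, this recovers every edge of length at least $f$ from $O(e^{4\Delta}f^{-2}\log m)$ samples, however short the other edges are. We show that this rate is minimax optimal, already for two states. The proof rests on a local-to-global theorem: if the short distances are accurate within $\tau$, then the resistances correctly resolve every quartet separated by an edge longer than $2\tau$, whatever its diameter. The constant $2$ is optimal, and no entrywise correction of the distances gives neighbor joining such a guarantee. The same theorem yields a finite sample guarantee for spectral partitioning that requires neither a molecular clock nor an eigengap.

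## 1 Introduction

A latent tree model places $m$ observed variables at the terminal nodes of a tree whose other nodes are hidden. The tree is to be inferred from $n$ independent samples. In phylogenetics $n$ is the length of an alignment, which cannot be increased at will, so its dependence on $m$ is a central concern.

The best known distance-based method is neighbor joining (NJ) [20]. Atteson [2] proved that it succeeds when *all* distances are accurate within half the shortest edge length. Long distances are hard to estimate, and meeting this condition takes a sample size exponential in the diameter of the tree. The difficulty is real: Lacey and Chang [15] showed that sequences of polynomial length do not suffice for NJ on caterpillar trees.

Polynomial sample sizes were first attained by the short quartet method [7]. Later methods include disk covering [12], algorithms for distorted metrics [14, 18], and spectral neighbor joining [13]. The methods of [4, 10] also tolerate arbitrarily short edges. All of these replace NJ, or confine it to small subproblems whose solutions are then combined.

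Our starting point is Spectral Top-Down Recovery (STDR), introduced by Aizenbud et al. [1]. They showed that the signs of the Fiedler vector of the exact similarity graph define a split of the tree. Their key lemma identifies the Laplacian of this complete graph with a Schur complement of the Laplacian of a reweighted copy of the tree. Their finite sample guarantee for partitioning assumes a molecular clock, as does the recent extension to species trees [19].

In electrical terms, their lemma says that effective resistance in the similarity graph is an additive metric on the true tree. The resistance between distant nodes is carried largely by chains of nearby pairs, whose similarities are easy to estimate. This suggests that the resistances may describe the whole tree even when most individual similarities are pure noise. We prove that they do.

**Contributions and outline.** Section 3 presents the method, which we call ResNJ. Our results are the following.

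1. *A local-to-global theorem* (Section 4). Suppose distances up to about twice the chord depth are accurate within $\tau$, and longer ones are only known to be long. Then every edge longer than $2\tau$ appears in the output of ResNJ. Both constants are optimal. On the original distances, NJ needs edges longer than $4\tau$ even when every distance is accurate [2, 17].
2. *Spectral partitioning on all trees* (Section 4.3). Under the same hypothesis, the signs of any estimated Fiedler vector respect these edges, except at entries of negligible size.
3. *Optimal sample complexity* (Sections 5.1 and 5.2). ResNJ attains the minimax rate in $m$, the edge length and the chord depth. With bounded edge lengths, it needs polynomially many samples on every tree and $O(\log m)$ on caterpillars.
4. *Entrywise corrections fail* (Section 5.3). When long distances saturate, no function applied separately to each distance makes NJ correct on all trees.

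The main proof is a switching argument on spanning forests, modeled on the classical exchange of path tails [16]. Schur complements of tree Laplacians were studied in [21]. Resistance appears in phylogenetics in [8, 9] as a model for distances on networks. To our knowledge it has not been used to obtain sample complexity guarantees.

## 2 Problem setup

Let $\mathcal T$ be an unrooted tree with a set $X$ of $m\ge4$ terminal nodes, in which every other node has degree at least three. The nodes carry a Markov random field with states $\{1,\dots,\ell\}$ and positive marginals. At the terminal nodes, every state has probability at least $\kappa$. We observe $n$ independent samples of the terminal variables.

Let $J_{uv}$ be the joint distribution matrix of nodes $u,v$, and let $\Pi_u$ be the diagonal matrix of the marginal of $u$. The similarity used in [1, 13] and the associated distance are
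$$
S(u,v)=\frac{|\det J_{uv}|}{\sqrt{\det\Pi_u\det\Pi_v}},\qquad d(u,v)=-\ln S(u,v).
$$
We assume $0<S(u,v)<1$ for adjacent nodes. By the Markov property, $S$ is multiplicative along paths and $d$ is additive. The *length* of an edge is the distance between its ends. Deleting an edge partitions $X$ into two *clans*, which form its *split* $A|B$.

The estimates $\hat S$ and $\hat d=-\ln\hat S$ use empirical frequencies, with $\hat S=0$ if the denominator vanishes.

**Definition 1 (chord depth [4]).** The chord depth of $\mathcal T$ is
$$
\Delta=\max_{A|B}\ \min_{a\in A,\,b\in B}d(a,b),
$$
where the maximum is over the splits of $\mathcal T$. A pair of terminal nodes is *short* if its distance is at most $\Delta$.

We write $r=\max_{x,y\in X}d(x,y)$ for the diameter. If all edges have length at most $g$, then $\Delta\le g(2\log_2m+1)$, whereas $r$ may be of order $gm$. We use the following standard fact, proven in Appendix A.

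**Lemma 2.1.** The short pairs form a connected graph on $X$.

**Definition 2 (distortion, after [14, 18]).** A symmetric function $\hat d$ with values in $[0,\infty]$ is a $(\tau,M)$-distortion of $d$ if
$$
|\hat d(x,y)-d(x,y)|\le\tau\quad\text{whenever}\quad\min\{d(x,y),\hat d(x,y)\}\le M .
$$

## 3 A resistance-based approach for tree reconstruction

### 3.1 The resistance matrix of the similarity graph

For $p>0$, let $G_p$ be the complete graph on $X$ with weights $S(x,y)^p$, and let $L_p$ be its Laplacian. Its effective resistances are
$$
R_p(x,y)=(e_x-e_y)^TL_p^{+}(e_x-e_y).
$$
The weights $e^{-p\hat d(x,y)}$ define $\hat G_p$, $\hat L_p$ and $\hat R_p$ in the same way. The following explicit form of [1, Lemma 4.4] is proven in Appendix A.

**Proposition 3.1.** Let $\sigma(u)=\sum_{x\in X}S(u,x)^p$. Then $R_p$ is an additive metric on $\mathcal T$. An edge $(u,v)$ with $\theta=S(u,v)^p$ has resistance
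$$
\frac{1-\theta^2}{\theta\,\sigma(u)\sigma(v)}\quad\text{if it is internal},\qquad \frac1{\theta\,\sigma(v)}\quad\text{if $u$ is terminal}.
$$

### 3.2 The algorithm

Given a symmetric matrix $D$ on $k\ge4$ nodes, NJ selects a pair minimizing
$$
Q(i,j)=(k-2)D(i,j)-\sum_{x\ne i}D(i,x)-\sum_{x\ne j}D(j,x).
$$
It replaces the pair by a node $u$ with $D(u,x)=\frac12\big(D(i,x)+D(j,x)-D(i,j)\big)$, and repeats until three nodes remain.

> **Algorithm 1 (ResNJ).** *Input:* the samples and a power $p$.
> 1. Compute $\hat S$ and the Laplacian $\hat L_p$.
> 2. Compute $H=(\hat L_p+\mathbf 1\mathbf 1^T/m)^{-1}$ and $\hat R_p(x,y)=H_{xx}+H_{yy}-2H_{xy}$.
> 3. Return the NJ tree of $\hat R_p$.

No pair is discarded. Our main guarantees hold for all sufficiently large $p$, and $p\ge9\sqrt n\ln m$ always suffices in Theorem 5.1. Thus the algorithm needs no information about the tree.

### 3.3 Computational complexity

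The inversion takes $O(m^3)$ arithmetic operations, the same order as NJ. For an even integer $p$, the weights are rational numbers with $O(p\ell\log n)$ bits, so exact arithmetic runs in polynomial time. For large $p$, an implementation needs more than standard floating point precision.

## 4 Correct tree recovery from distorted distances

Resistances may differ by many orders of magnitude across the tree, so a uniform bound on $\hat R_p-R_p$ is too crude for our purpose. We use a scale-free condition instead, related to the $\delta$-scores of [11].

**Definition 3 (clean split).** Let $D$ be a symmetric matrix and $A|B$ a partition of its nodes. For distinct $a,a'\in A$ and distinct $b,b'\in B$, set
$$
s_0=D(a,a')+D(b,b'),\quad s_1=D(a,b)+D(a',b'),\quad s_2=D(a,b')+D(a',b).
$$
The partition is *$\eta$-clean* if every such choice satisfies
$$
s_0<s_1\qquad\text{and}\qquad|s_1-s_2|\le\eta\,(s_1-s_0).\tag{1}
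$$

Exchanging $b$ and $b'$ shows that (1) then also holds with $s_1$ and $s_2$ interchanged. In particular, the *four-point test*, which chooses the pairing with the smallest sum, returns $aa'|bb'$.

**Theorem 4.1.** Let $\hat d$ be a $(\tau,M)$-distortion of $d$. Suppose that for some $\gamma>0$,
$$
M\ge2\Delta+5\tau+2\gamma,\qquad p\ge\frac{9\ln m}{\gamma},\tag{2}
$$
and set $\eta=m^7e^{-p\gamma}\le m^{-2}$. Let $A|B$ be the split of an internal edge of length at least $2\tau+\gamma/2$. Then:

(i) The split $A|B$ is $\eta$-clean for $\hat R_p$.

(ii) The NJ tree of $\hat R_p$ contains $A|B$, however ties are broken.

(iii) Let $v$ be any Fiedler vector of $\hat G_p$, that is, an eigenvector for the second smallest eigenvalue of $\hat L_p$. If both $\{v\ge0\}$ and $\{v<0\}$ meet both $A$ and $B$, then
$$\min\{\|v_A\|_1,\|v_B\|_1\}\le\eta\|v\|_1 .$$

Thus, if $M>2\Delta+5\tau$ and $p$ is large, every edge longer than $2\tau$ is recovered. No method can lower this threshold. Two different quartet trees with the same terminal edges and an internal edge of length $2\tau$ have metrics within $\tau$ of their average. The factor $2$ in front of $\Delta$ is also necessary for every method [4, Section 4].

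We prove the three parts in turn. Note that $\hat G_p$ is connected, by Lemma 2.1 and because every short pair has $\hat d\le\Delta+\tau$.

### 4.1 Correctness of all quartets

Fix distinct $a,a'\in A$ and $b,b'\in B$, and call these four nodes *marked*. All forests below are spanning forests of the complete graph on $X$. The *cost* of a forest is $c(F)=\sum_{xy\in F}\hat d(x,y)$, and we consider only forests of finite cost.

Let $\Omega_0,\Omega_1,\Omega_2$ be the sets of two-component forests that divide the marked nodes as $aa'|bb'$, $ab|a'b'$ and $ab'|a'b$, respectively. Let $\Omega$ consist of these forests and all spanning trees. Define the *energy*
$$
E(F)=\begin{cases}c(F)+3\tau+\gamma&\text{if $F$ is a spanning tree},\\ c(F)&\text{otherwise.}\end{cases}
$$
The next lemma shows that everything except a correctly paired forest can be improved by changing a few edges.

**Lemma 4.2.** For every $F\in\Omega\setminus\Omega_0$ there is $F'\in\Omega$ such that
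$$
E(F')\le E(F)-\gamma,\qquad|F\setminus F'|\le2,\qquad|F'\setminus F|\le3 .
$$

*Proof.* By Lemma 2.1, in any disconnected forest some two components can be joined by a short pair, at cost at most $\Delta+\tau$.

**Case 1: $F$ is a spanning tree.** If an edge of $F$ separates two marked nodes from the other two, delete it. The energy drops by at least $3\tau+\gamma$.

Otherwise, orient each edge toward the side containing at least three marked nodes, and let $w$ be a node with no outgoing edge. Every component of $F-w$ contains at most one marked node. Choose two components that contain one each, and let $u,u'$ be the neighbors of $w$ in them.

If $wu$ or $wu'$ costs more than $\Delta+\tau+\gamma$, delete that edge and reconnect the tree by a short pair. The energy drops by at least $\gamma$.

If neither does, both estimates are accurate within $\tau$, so
$$
d(u,u')\le\hat d(u,w)+\hat d(w,u')+2\tau\le2\Delta+4\tau+2\gamma\le M .
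$$
Hence $\hat d(u,u')\le\hat d(u,w)+\hat d(w,u')+3\tau$. Replace $wu$ and $wu'$ by $uu'$. The result has two components with two marked nodes each. Its cost is at most $c(F)+3\tau=E(F)-\gamma$.

**Case 2: $F\in\Omega_1$.** The case $F\in\Omega_2$ is symmetric. The path in $F$ from $a$ to $b$ has a step from some $x\in A$ to some $y\in B$. Likewise, the path from $a'$ to $b'$ has a step from $x'\in A$ to $y'\in B$. Deleting $xy$ and $x'y'$ leaves four components, which contain
$$
\{a,x\},\qquad\{b,y\},\qquad\{a',x'\},\qquad\{b',y'\},
$$
respectively.

Suppose we find a three-component forest of cost at most $c(F)-M$. Adding two short pairs gives a spanning tree whose energy, by (2), is at most
$$
c(F)-M+2(\Delta+\tau)+3\tau+\gamma\le E(F)-\gamma .\tag{3}
$$
If $\hat d(x,y)>M$ or $\hat d(x',y')>M$, deleting that one edge gives such a forest, and we are done.

Otherwise both estimates are accurate within $\tau$. In $\mathcal T$, an edge of length at least $2\tau+\gamma/2$ separates $x,x'$ from $y,y'$. Therefore
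$$
d(x,x')+d(y,y')\le d(x,y)+d(x',y')-4\tau-\gamma\le\hat d(x,y)+\hat d(x',y')-2\tau-\gamma .\tag{4}
$$
If $d(x,x')$ and $d(y,y')$ are both at most $M$, replace $xy,x'y'$ by $xx',yy'$. The new forest lies in $\Omega_0$, and by (4) its cost is at most $c(F)-\gamma$.

Finally, suppose $d(x,x')>M$, the case $d(y,y')>M$ being symmetric. The right side of (4) is less than $2M$, so $d(y,y')<M$. By (4) again,
$$
\hat d(y,y')\le d(y,y')+\tau\le\hat d(x,y)+\hat d(x',y')-M .
$$
Replacing $xy,x'y'$ by $yy'$ thus gives a three-component forest of cost at most $c(F)-M$, and (3) applies.

In every case we deleted at most two edges and added at most three. ∎

*Proof of Theorem 4.1(i).* Give each forest the weight $e^{-pc(F)}$. Let $Z>0$ be the total weight of the spanning trees, and $W_i$ that of $\Omega_i$. Kirchhoff's formula, a case of the all minors matrix tree theorem [3], states that $Z\hat R_p(x,y)$ is the total weight of the two-component forests separating $x$ from $y$.

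Consider the sums $s_i$ for $D=\hat R_p$. A forest that separates one marked node from the other three contributes once to each $Zs_i$. A forest in $\Omega_i$ contributes nothing to $Zs_i$ and twice to each of the other two sums. Consequently,
$$
s_i-s_j=2(W_j-W_i)/Z .\tag{5}
$$

Let $W_*=\sum_{F\in\Omega\setminus\Omega_0}e^{-pE(F)}$. Then $W_*>0$ and $W_*\ge W_1+W_2$. Fix a map $F\mapsto F'$ as in Lemma 4.2. Given $F'$, there are at most $m^3$ choices for $F'\setminus F$ and at most $\big(\binom m2+1\big)^2\le m^4/4$ choices for $F\setminus F'$. Hence
$$
W_*\le\frac{m^7}4e^{-p\gamma}(W_*+W_0)=\frac\eta4(W_*+W_0).
$$
Since $\eta\le1$, this gives $0<W_*\le\eta W_0/3$. By (5),
$$
s_1-s_0\ge\frac{4W_0}{3Z}>0,\qquad|s_1-s_2|\le\frac{2\eta W_0}{3Z},
$$
which proves (1). ∎

**Remark 4.3.** Short pairs were used only to join components that contain marked nodes. Suppose $\hat G_p$ is connected and (2) holds only with some $\Delta_0<\Delta$ in place of $\Delta$. Then (1) still holds for every quartet whose nodes are linked by chains of pairs at distance at most $\Delta_0$. An unrecoverable deep part of the tree therefore does not corrupt the shallow parts.

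### 4.2 Correctness of the joining step

Correct four-point tests alone do not ensure that NJ succeeds [17, Example 11]. The next lemma shows that a clean split suffices, with no assumption on the structure within either side. It implies Theorem 4.1(ii). The use of shifts and averaging follows [17].

**Lemma 4.4.** Let $D$ be a symmetric matrix on $m$ nodes. If $A|B$ is $\eta$-clean for $D$ with $\eta\le1/m$, then the NJ tree of $D$ contains $A|B$.

*Proof.* A *shift* replaces $D(x,y)$ by $D(x,y)+t_x+t_y$ for $x\ne y$. It changes all values of $Q$ by the same constant, and it preserves (1). Up to a shift, joining two nodes replaces their rows by their average. The conditions (1) are convex in $D$, so joining two nodes on the same side keeps the partition $\eta$-clean.

Once either side has become a single node, the output contains $A|B$. It therefore suffices to show that NJ does not select $i\in A$, $j\in B$ while both current sides have at least two nodes. Assume $|A|\le|B|$, and let $k=|A|+|B|$.

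Shift by $t_a=D(i,j)-D(a,j)$ for $a\in A$ and $t_b=-D(i,b)$ for $b\in B$. Then $D(i,b)=D(a,j)=0$ for all $a\in A$ and $b\in B$. For $a\ne i$ and $b\ne j$, condition (1) becomes
$$
D(i,a)+D(j,b)<0,\qquad|D(a,b)|\le\eta\,|D(i,a)+D(j,b)| .\tag{6}
$$
A further shift by $t$ on $A$ and $-t$ on $B$ leaves the entries between $A$ and $B$ unchanged. By the first inequality in (6), we may choose $t$ so that all $D(i,a)$ and all $D(j,b)$ are negative. Put
$$
\alpha=\sum_{a\in A\setminus\{i\}}|D(i,a)|>0,\qquad\beta=\sum_{b\in B\setminus\{j\}}|D(j,b)|>0 .
$$
Then $Q(i,j)=\alpha+\beta$.

Let $a,a'$ be distinct nodes minimizing $D$ within $A$, and write $D(a,a')=-\mu<0$. By (6),
$$
\sum_{b\in B}\big(|D(a,b)|+|D(a',b)|\big)\le\eta\big((|B|-1)\alpha+2\beta\big).
$$
This also holds if $a$ or $a'$ equals $i$, since the corresponding terms vanish. As $2|A|\le k$ and $\eta\le1/m$,
$$
Q(a,a')\le-(k-2)\mu+2(|A|-1)\mu+\eta\big((|B|-1)\alpha+2\beta\big)<\alpha+\beta .
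$$
Thus $(i,j)$ does not minimize $Q$. ∎

### 4.3 Correctness of spectral partitioning

The analysis in [1] compares the estimated Fiedler vector with the exact one, which requires an eigengap. We work with the estimated vector directly.

*Proof of Theorem 4.1(iii).* Let $\lambda>0$ be the eigenvalue of $v$. The form
$$
\langle y,z\rangle=y^T(\lambda^{-1}I-\hat L_p^+)z
$$
is positive semidefinite, and $v$ lies in its kernel. For vectors with disjoint supports it equals $-y^T\hat L_p^+z$.

Normalize $\|v\|_1=2$. Since the entries of $v$ sum to zero, we can write
$$
v=(1-\alpha)P_A+\alpha P_B-(1-\beta)N_A-\beta N_B,\qquad\alpha,\beta\in[0,1].
$$
Here $P_A$ and $N_A$ are probability vectors on $A\cap\{v\ge0\}$ and $A\cap\{v<0\}$, and similarly for $B$. By symmetry, assume $\alpha+\beta=\|v_B\|_1\le1$.

Draw $a,a',b,b'$ independently from $P_A,N_A,P_B,N_B$. Put $y=P_A-P_B$, $z=N_A-N_B$ and $\mu=\frac12\mathbb E(s_2-s_0)>0$. For vectors whose entries sum to zero, the bilinear forms of $\hat L_p^+$ and $-\frac12\hat R_p$ agree. Hence, by part (i),
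$$
\langle y,z\rangle=-\mu,\qquad\langle P_A-N_A,\,P_B-N_B\rangle=-\tfrac12\mathbb E(s_2-s_1)\ge-\eta\mu .
$$
On the other hand,
$$
P_A-N_A=v+\alpha y-\beta z,\qquad P_B-N_B=v-(1-\alpha)y+(1-\beta)z .
$$
Expanding and dropping the nonpositive terms in $\langle y,y\rangle$ and $\langle z,z\rangle$ gives
$$
\langle P_A-N_A,\,P_B-N_B\rangle\le-(\alpha+\beta-2\alpha\beta)\mu .
$$
Thus $\alpha+\beta-2\alpha\beta\le\eta$. Since $2\alpha\beta\le(\alpha+\beta)^2/2\le(\alpha+\beta)/2$, we obtain $\|v_B\|_1\le2\eta=\eta\|v\|_1$. ∎

**Corollary 4.5.** In Theorem 4.1, suppose $\mathcal T$ is binary and all its internal edges have length at least $2\tau+\gamma/2$. Then
$$
C_+=\{x:v_x>\eta\|v\|_1\},\qquad C_-=\{x:v_x<-\eta\|v\|_1\}
$$
are nonempty and are separated by an edge of $\mathcal T$. In particular, if $C_+\cup C_-=X$, then the sign partition of $v$ consists of two clans.

*Proof.* The positive entries sum to $\|v\|_1/2$ and $\eta<1/(2m)$, so $C_+$ is nonempty. The same holds for $C_-$. By part (iii), no edge has members of both sets on both sides, so the subtrees spanned by $C_+$ and $C_-$ share no edge. They share no node either, since each would use two of its three edges. ∎

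The remaining nodes can be assigned exactly. Fix $a\in C_+$ and $c\in C_-$. Add an unassigned node $x$ to the positive side if, for some $b\in C_+\setminus\{a\}$, the four-point test does not return $ab|xc$. All these tests are correct, so the result is the smallest clan that contains $C_+$ and excludes $c$.

The same step is valid at every level of a top-down recursion. Indeed, each principal submatrix of $\hat R_p$ is the resistance matrix of a Schur complement of $\hat L_p$ [6], and restricting a clean split keeps it clean.

## 5 Finite sample guarantees

### 5.1 An upper bound for the general Markov model

**Theorem 5.1.** Let $0<f\le1$, $0<\varepsilon<1$ and $\rho=\min\{2\Delta,r\}$. Suppose that $p\ge9\ln(m)/f$ and
$$
n\ge C\,\frac{\ell^4}{\kappa^2}\,\frac{e^{2\rho}}{f^2}\,\ln\frac{2m^2\ell^2}{\varepsilon},\tag{7}
$$
where $C=200e^8$. With probability at least $1-\varepsilon$, the conclusions of Theorem 4.1 hold with $\eta=m^7e^{-pf}$ for all internal edges of length at least $f$. In particular, ResNJ recovers all these edges. If $\mathcal T$ is binary and has no shorter internal edge, ResNJ returns $\mathcal T$.

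Condition (7) implies $f\ge n^{-1/2}$, which justifies the universal choice of $p$ in Section 3.2. The proof uses a routine concentration bound, proven in Appendix B.

**Lemma 5.2.** For $0<\zeta\le1$,
$$
\Pr\Big(\max_{x\ne y}|\hat S(x,y)-S(x,y)|>\zeta\Big)\le2m^2\ell^2\exp\Big(-\frac{n\kappa^2\zeta^2}{8\ell^4}\Big).
$$

*Proof of Theorem 5.1.* Take $\zeta=fe^{-\rho-4}/5$. By (7) and Lemma 5.2, all similarities are accurate within $\zeta$ with probability at least $1-\varepsilon$.

On this event, suppose the larger of $S(x,y)$ and $\hat S(x,y)$ is at least $e^{-\rho-4}$. Then the ratio of the smaller to the larger is at least $1-f/5\ge e^{-f/4}$. Hence $\hat d$ is an $(f/4,\rho+4)$-distortion. If $\rho=r$, all distances are accurate within $f/4$. So in both cases $\hat d$ is an $(f/4,2\Delta+4)$-distortion. Apply Theorem 4.1 with $\tau=f/4$ and $\gamma=f$. ∎

### 5.2 A matching lower bound

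In the two-state symmetric model, the states are uniform signs, and the ends of an edge of length $t$ have correlation $e^{-t}$. Here $\ell=2$ and $\kappa=1/2$.

**Theorem 5.3.** There is a universal $c>0$ with the following property. Let $m\ge64$, $\Delta\ge5$ and $0<f\le1$. Consider the two-state symmetric models on binary trees with $m$ terminal nodes, chord depth at most $\Delta$, and all edge lengths at least $f$. An estimator that recovers each of these trees with probability at least $1/2$ requires
$$
n\ge c\,e^{4\Delta}f^{-2}\ln m .
$$

Together with Theorem 5.1, this shows that ResNJ is minimax optimal on this class up to a universal constant. The construction is a statistical version of the four-leaf example in [4, Section 4].

*Proof.* Let $K=\lfloor m/4\rfloor$ and $h=\Delta-3f$. Start with a caterpillar with $m-2K$ terminal nodes, numbered along its spine, and all edges of length $f$. Turn each of the nodes $2,4,\dots,2K$ into the root $z$ of a clan $((a,b),c)$. Its internal edge has length $f$, and $a,b,c$ are at distance $h$ from $z$.

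Call this tree $\mathcal T_0$. For $1\le t\le K$, obtain $\mathcal T_t$ by exchanging $b$ and $c$ in the $t$-th clan. Successive remaining caterpillar leaves are within $4f\le\Delta$ of each other, and each new leaf is within $h+3f=\Delta$ of one of them. Hence all these trees belong to the class.

Put $\theta=e^{-h}$ and condition on the state $\sigma_z=1$. The other state is symmetric. In $\mathcal T_0$, the density of $(\sigma_a,\sigma_b,\sigma_c)$ with respect to the uniform law is
$$
1+\theta(\sigma_a+\sigma_b+\sigma_c)+\theta^2\big(e^{2f}\sigma_a\sigma_b+\sigma_a\sigma_c+\sigma_b\sigma_c\big)+\theta^3e^{2f}\sigma_a\sigma_b\sigma_c .
$$
It is at least $(1-e^{-1})^3>1/4$, because the three terminal edges have length at least $1$. Exchanging $b$ and $c$ changes it by $\theta^2(e^{2f}-1)(\sigma_a\sigma_c-\sigma_a\sigma_b)$. The $\chi^2$ divergence between the two conditional laws is therefore at most
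$$
8\theta^4(e^{2f}-1)^2\le400e^{12}f^2e^{-4\Delta}=:q .
$$

The root $z$ and the variables outside this clan have the same joint law in $\mathcal T_0$ and $\mathcal T_t$. By the Markov property and data processing, the Kullback–Leibler divergence of one sample of $\mathcal T_t$ from one sample of $\mathcal T_0$ is at most $q$. By Fano's inequality, the average error over $\mathcal T_1,\dots,\mathcal T_K$ is at least $1-(nq+\ln2)/\ln K$. Since $K\ge\max\{16,\sqrt m\}$, an error of at most $1/2$ requires $nq\ge\frac14\ln K\ge\frac18\ln m$. ∎

### 5.3 The roles of the inversion and the power

One might hope to repair NJ by capping or transforming each long distance separately. This fails even on the noise-free input $\min\{d,M\}$. Recall that a *cherry* is a pair of terminal nodes with a common neighbor.

**Proposition 5.4.** For every odd $m\ge9$ there are three binary trees with $m$ terminal nodes, edge lengths in $[1,8]$ and chord depth at most $10$, with the following property. For every $M\le m-7$ and every function $\varphi:\mathbb R\to\mathbb R$, on one of the trees the first NJ criterion for $\varphi(\min\{d,M\})$ is minimized by a pair that is not a cherry.

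Thus an entrywise correction needs accurate distances up to order $m$. By Theorem 4.1, ResNJ recovers all three trees from $\min\{d,23\}$, for every $m$.

The large power is used only to obtain the sharp bounds. The original similarity graph of [1] already gives polynomial sample complexity.

**Proposition 5.5.** Suppose all edges have length at least $f\in(0,1]$, and let $0<\omega\le1$. If all similarities are accurate within $\omega fe^{-2\Delta}/(8m^7)$, then every entry of $|\hat R_1-R_1|$ is at most $\omega$ times the smallest edge resistance in Proposition 3.1.

With Lemma 5.2, this gives polynomial sample complexity on trees with bounded edge lengths for *every* distance method with a positive $\ell_\infty$ radius in the sense of [2]. Both propositions are proven in Appendix C.

### 5.4 Comparison of sample complexity

Consider the setting of [1], where all edge similarities lie in $[\delta,\xi]\subset(0,1)$, and fix $\ell$ and $\kappa$. Theorem 5.1 requires:

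- $O(\log m)$ samples on caterpillars, where polynomially many do not suffice for NJ [15];
- polylogarithmically many samples on typical uniform and Yule trees, whose depth is $O(\log\log m)$ [7];
- $O(m^{8\log_2(1/\delta)}\log m)$ samples on every tree.

The partitioning guarantee of [1, Theorem 5.1] assumes the Jukes–Cantor model with a clock, and its sample size is at least of order $m^2e^{2r}\log m$. Bound (7) has no factor $m^2$ and needs neither assumption.

The closest general guarantee is that of Daskalakis, Mossel and Roch [4]. Their combinatorial algorithm takes $\tau$ and $M$ as inputs, uses the same range $M>2\Delta+5\tau$, and so attains the same order of sample size. It recovers the edges longer than $4\tau$ and outputs no false edge. ResNJ needs neither input and reaches the optimal threshold $2\tau$, but it may resolve shorter edges incorrectly.

Our optimality claim concerns the class in Theorem 5.3, where individual edges may be long. Under a fixed upper bound on edge lengths, better exponents are known. For two states, short quartets need $O(m^{4\log_2(1/\delta)}\log m)$ samples [7], and ancestral reconstruction needs $O(\log m)$ when the edge lengths are discretized and small enough [5]. ResNJ is not shown to match these rates, and we have not studied its empirical performance.

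## Appendix A. Proofs for Sections 2 and 3

*Proof of Lemma 2.1.* Let $\nu(u)$ be the terminal node nearest to $u$, with ties broken by a fixed order. Consider an edge $(u,v)$. If $\nu(u)$ lies on the side of $v$, then moving from $u$ to $v$ decreases the distance to $\nu(u)$ by the largest possible amount, so $\nu(v)=\nu(u)$. The same holds with $u$ and $v$ exchanged.

Hence, if $\nu(u)\ne\nu(v)$, these nodes form a closest pair across the edge, and that pair is short. Applying $\nu$ along the path between two terminal nodes connects them by short pairs. ∎

*Proof of Proposition 3.1.* Fix $x,y\in X$ and let $\phi=L_p^+(e_x-e_y)$, so that $R_p(x,y)=\phi_x-\phi_y$. Extend $\phi$ to the non-terminal nodes by
$$\phi_u=\sigma(u)^{-1}\sum_{z\in X}S(u,z)^p\phi_z .$$

Let $(u,v)$ be an edge on the path from $x$ to $y$, with split $A|B$, where $x\in A$ and $u$ is on the side of $A$. Put
$$
w_A=\sum_{a\in A}S(u,a)^p,\qquad t_A=\sum_{a\in A}S(u,a)^p\phi_a,
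$$
and define $w_B,t_B$ similarly from $v$. Summing $L_p\phi=e_x-e_y$ over $A$ gives
$$
1=\sum_{a\in A,\,b\in B}S(a,b)^p(\phi_a-\phi_b)=\theta\,(t_Aw_B-w_At_B).
$$
For an internal edge, it follows that
$$
\phi_u-\phi_v=\frac{t_A+\theta t_B}{w_A+\theta w_B}-\frac{t_B+\theta t_A}{w_B+\theta w_A}=\frac{1-\theta^2}{\theta\,\sigma(u)\sigma(v)} .
$$
If $u$ is terminal, then $w_A=1$ and $t_A=\phi_u$, so $\phi_u-\phi_v=(t_Aw_B-t_B)/\sigma(v)=1/(\theta\sigma(v))$. The last edge is symmetric. Summing along the path proves the claim. ∎

## Appendix B. Proof of Lemma 5.2

Let $t=\kappa\zeta/(4\ell^2)\le\kappa/2$. By Hoeffding's inequality, all marginal and pairwise frequencies are accurate within $t$, except with probability at most $2m^2\ell^2e^{-2nt^2}$. Assume they are.

Put $N=\Pi_x^{-1/2}J_{xy}\Pi_y^{-1/2}$, and let $\hat N$ be its empirical version. By the Cauchy–Schwarz inequality, both have operator norm at most $1$. If $\pi,\pi'$ are the marginals of $x,y$, then
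$$
|\hat N_{ij}-N_{ij}|\le\frac t{\sqrt{\hat\pi_i\hat\pi'_j}}+N_{ij}\left|\sqrt{\frac{\pi_i\pi'_j}{\hat\pi_i\hat\pi'_j}}-1\right|\le\frac{4t}\kappa .
$$
By Weyl's inequality, corresponding singular values differ by at most $4\ell t/\kappa$. The similarities are the products of these $\ell$ singular values, all of which lie in $[0,1]$. They therefore differ by at most $4\ell^2t/\kappa=\zeta$. ∎

## Appendix C. Proofs for Section 5.3

*Proof of Proposition 5.4.* Take a path $o_0,\dots,o_{m-7}$ with one terminal node attached to each of its nodes. We use two versions.

- In the *dense* version, path edges have length $1$ and terminal edges have lengths $3,2,3,\dots,2,3$. The distances from $o_0$ to the terminal nodes are $3,3,5,5,\dots$.
- In the *sparse* version, path edges have length $2$ and terminal edges have length $3$. The distances are $3,5,7,\dots$.

Attach a clan $\{i,j,k\}$ to $o_0$ by a stem edge, and attach a copy of it to the other end in the same way. The internal edge of the clan has length $1$. The other lengths are as follows.

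| Tree | Path | Cherry | Terminal edges of $i,j,k$ | Stem | $d(o_0,j),\ d(o_0,k)$ |
|---|---|---|---|---|---|
| 1 | dense | $\{i,j\}$ | $1,2,7$ | $1$ | $4,\ 8$ |
| 2 | dense | $\{i,j\}$ | $1,2,7$ | $5$ | $8,\ 12$ |
| 3 | sparse | $\{i,k\}$ | $1,1,8$ | $3$ | $4,\ 12$ |

In each tree, $d(i,j)=3$ and $d(i,k)=9$, and the pairs at distance at most $10$ connect $X$. Each tree has exactly two cherries, which have the same value of $Q$ by symmetry.

Subtracting a constant from the input is a shift. We may thus take the input to be $\psi(d)$, where $\psi(t)=\varphi(\min\{t,M\})-\varphi(M)$ vanishes for $t\ge m-7$. Put
$$
U=(m-3)\big(\psi(9)-\psi(3)\big),\qquad\chi(h)=\sum_{t=3,5,7,\dots}\psi(h+t).
$$
With $N=2$ for the dense path and $N=1$ for the sparse one, the definition of $Q$ gives
$$
Q(i,k)-Q(i,j)=U-N\big(\chi(d(o_0,k))-\chi(d(o_0,j))\big).
$$
If only cherries minimized $Q$ in all three trees, we would have
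$$
U>2\big(\chi(8)-\chi(4)\big),\qquad U>2\big(\chi(12)-\chi(8)\big),\qquad U<\chi(12)-\chi(4).
$$
The average of the first two inequalities contradicts the third. ∎

*Proof of Proposition 5.5.* Since $\sigma\le m$ and $1-e^{-2f}\ge f/2$, every edge resistance is at least $f/(2m^2)$.

A unit vector orthogonal to $\mathbf 1$ has two entries that differ by at least $m^{-1/2}$. Join these two nodes by a path of fewer than $m$ short pairs. The Cauchy–Schwarz inequality along this path shows that the second eigenvalue of $L_1$ satisfies $\lambda\ge e^{-\Delta}/m^2$.

Let $\zeta=\omega fe^{-2\Delta}/(8m^7)$. Comparison with the Laplacian of the unweighted complete graph gives $\|\hat L_1-L_1\|\le m\zeta\le\lambda/2$. Therefore $\|\hat L_1^+-L_1^+\|\le2m\zeta/\lambda^2$, and
$$
|\hat R_1(x,y)-R_1(x,y)|\le4m^5e^{2\Delta}\zeta=\frac{\omega f}{2m^2}.\qquad∎
$$
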